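# Deterministic Quasi-Polynomial Time Integration and Log SOS-Concave Maximum Likelihood for Convex Quartic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study densities on $\mathbb R^p$ proportional to $\exp(-s(x))$, where $s$ is a convex polynomial of degree at most four. We give a deterministic algorithm that computes the normalizing constant to relative error $\varepsilon$ in time $\exp(\log^C(b/\varepsilon))$, where $b$ is the bit length of $s$ and $C$ is universal. We assume nothing about conditioning, sparsity or closeness to a Gaussian. It follows that the degree-four log sos-concave maximum likelihood problem on $\mathbb R^p$ can be solved to additive error $\varepsilon$ in deterministic quasi-polynomial time, for any rational data not lying in a hyperplane. The proof rests on two properties of these densities. Their Fisher information is within a polylogarithmic factor of their inverse covariance. In near-isotropic position, a Langevin chain reproduces their first four moments even when its noise is only polylog-wise independent.

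## 1. Introduction and Motivation

Suppose that we observe $x_1,\dots,x_n\in\mathbb R^p$ and wish to fit a density $e^{-s}/Z(s)$ by maximum likelihood. We must minimize

$$g(s)=\frac1n\sum_{i=1}^n s(x_i)+\log Z(s),\qquad Z(s)=\int_{\mathbb R^p}e^{-s(x)}\,dx. \tag{1.1}$$

When $s$ ranges over all convex functions, this gives the estimator of Cule, Samworth and Stewart (2010). Hu, Cytrynbaum and Choe proposed letting $s$ range over sos-convex polynomials of bounded degree, so that the constraint becomes semidefinite. The objective still contains a $p$-dimensional integral, and they suggest estimating its gradient by MCMC.

Does the polynomial structure that makes the constraint tractable also make the integral tractable, without random sampling? We answer this in degree four, the first degree that goes beyond Gaussians. Convex quartics are already a complicated class, since recognizing them is NP-hard (Ahmadi et al. 2013). For every convex quartic $s$ with $Z(s)<\infty$ we prove the following.

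1. The covariance $\Sigma$ and the Fisher information $J$ satisfy $\Sigma^{-1}\preceq J\preceq(2+\log p)^C\,\Sigma^{-1}$ (Theorem 3.1).
2. In near-isotropic position, an implicit Langevin chain with $\log^C(p/\varepsilon)$-wise independent noise reproduces the moments of degree at most four to within $\varepsilon$ (Theorem 4.1).
3. If $s$ is rational, then $Z(s)$ can be approximated to relative error $\varepsilon$ in deterministic quasi-polynomial time (Theorem 5.1).

We then minimize (1.1) over sos-convex quartics, to additive error $\varepsilon$, in deterministic quasi-polynomial time (Theorem 5.3).

Randomized polynomial time algorithms for volumes and log-concave integrals are classical (Dyer, Frieze and Kannan 1991; Lovász and Vempala 2006). In the oracle model, deterministic volume approximation needs exponential time (Bárány and Füredi 1987). Derandomization for explicit inputs is a long-standing problem; see Dadush (2013).

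The closest earlier results need additional structure or give weaker guarantees. Barvinok (2026) computes Gaussian and exponential integrals in quasi-polynomial time under conditions that exclude complex zeros. Gamarnik and Smedira (2023) treat restricted independent set polytopes. Barvinok and Rudelson (2021) approximate volumes of polytopes within an exponential factor. The moment methods of Henrion, Lasserre and Savorgnan (2009) and Henrion and Lasserre (2026) apply to polynomial data, but as far as we know they do not give relative error $\varepsilon$ in time subexponential in $p$. We know of no earlier deterministic algorithm that does so for all convex quartics, or for all sos-convex ones.

Our approach is as follows. Convexity forces all derivatives of a quartic potential to be polylogarithmically bounded in isotropic position. Consequently, the Langevin trajectory is close to a low-degree polynomial in the driving noise. That polynomial nearly solves the discretized Langevin equation. The error in the equation is again a low-degree polynomial, so it stays small under any noise with the right low moments. Finally, convexity keeps an approximate solution near the exact one, whatever the noise.

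## 2. Convexity, SOS-Convexity and Log-Concave Measures

Throughout, $p\ge2$ and $L=2+\log p$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim$ hides such a constant. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|W\|_q=(\mathbb E|W|^q)^{1/q}$, and $\operatorname{sd}$ for standard deviation.

Tensors are evaluated on vectors and matrices by contraction. For a symmetric tensor $S$ of order $j$, put
$$\|S\|_{\rm op}=\sup_{|\theta|=1}|S(\theta,\cdot,\dots,\cdot)|.$$
This is the norm of $S$ as a linear map $(\mathbb R^p)^{\otimes(j-1)}\to\mathbb R^p$.

A *quartic* is a polynomial of degree at most four. A *potential* is a convex quartic $s$ with $Z(s)<\infty$. We write $H=\nabla^2s$ and let $X$ have law $\mu_s=e^{-s}dx/Z(s)$. Integration by parts and the Cramér–Rao inequality give

$$\mathbb E\nabla s(X)=0,\qquad \mathbb E\,X\cdot\nabla s(X)=p,\qquad J:=\mathbb E\,\nabla s(X)\nabla s(X)^T=\mathbb EH(X)\succeq\operatorname{Cov}(X)^{-1}. \tag{2.1}$$

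**Definition 2.1** (SOS-Convexity; Helton and Nie 2010). *A quartic is sos-convex if $y^TH(x)y=z^TQz$ for some $Q\succeq0$, where $z=(y,\,x\otimes y)$.*

**Definition 2.2.** *A potential, or its law, is $a$-rounded if $|\mathbb EX|\le a-1$ and $a^{-1}I\preceq\operatorname{Cov}(X)\preceq aI$. It is isotropic if it is $1$-rounded.*

We use the following known results.

**Theorem 2.3.** *Let $X$ have a log-concave density $e^{-V}$ on $\mathbb R^p$.*

(a) (Klartag 2023) *If $\operatorname{Cov}(X)\preceq3I$, then $\operatorname{Var}f(X)\le\psi\,\mathbb E|\nabla f(X)|^2$ for smooth $f$, where $\psi=CL$.*

(b) (Brascamp and Lieb 1976) *Suppose $V$ is smooth, $f$ is a polynomial, and $\nabla f(x)=M(x)v$ with $0\preceq M(x)\preceq\nabla^2V(x)$. Then $\operatorname{Var}f(X)\le\mathbb E\,v^TM(X)v$.*

(c) (Carbery and Wright 2001) *For a polynomial $f$, the ratio $\|f(X)\|_q/\|f(X)\|_2$ is bounded in terms of $q$ and $\deg f$ only.*

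(d) (Huang and Tropp 2021, Theorem 7.1) *Suppose $\operatorname{Cov}(X)\preceq3I$. Let $F$ be a symmetric polynomial matrix with at most $2p^2$ rows, and put $\Gamma=\sum_i(\partial_iF)^2$. For even $q\ge L$,*
$$\big\|\,\|F(X)-\mathbb EF(X)\|_{\rm op}\big\|_q\lesssim q\sqrt\psi\,\big\|\,\|\Gamma(X)\|_{\rm op}^{1/2}\big\|_q .$$

To get (b) from the usual statement, add $\eta|x|^2$ to $V$ and let $\eta\to0$. The original form of (d) uses Schatten norms, which are equivalent to operator norms for $q\ge L$. The logarithm in (a) has recently been removed (see Milman 2026 and the references there), but we do not need this.

If $\operatorname{Cov}(X)=\sigma^2I$ with $\sigma\le1$, applying (a) twice to $f(x)-x\cdot\mathbb E\nabla f(X)$ gives

$$\sigma\,|\mathbb E\nabla f(X)|\le\operatorname{sd}f(X)+\psi\,\|\nabla^2f(X)\|_2. \tag{2.2}$$

The stationary Langevin diffusion of a potential is

$$dX_t=-\nabla s(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim\mu_s. \tag{2.3}$$

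It is reversible, with generator $\mathcal L=\Delta-\nabla s\cdot\nabla$. If $s$ is $3$-rounded, its semigroup contracts centered functions in $L^2(\mu_s)$ by the factor $e^{-t/\psi}$ (Bakry, Gentil and Ledoux 2014).

**Lemma 2.4** (Perturbation). *Let $\mu$ be log-concave and $\nu\propto e^{-V}\mu$, where $V\ge0$ and $\mathbb E_\mu V\le\alpha\le\frac12$. Then*
$$1-\alpha\le\mathbb E_\mu e^{-V}\le1,\qquad |\mathbb E_\nu f-\mathbb E_\mu f|\le2\sqrt\alpha\,\operatorname{sd}_\mu f.$$
*In coordinates where $\mu$ is isotropic, $\nu$ has mean $O(\sqrt\alpha)$ and covariance $I+O(\sqrt\alpha)$ in operator norm.*

*Proof.* We have $1-V\le e^{-V}\le1$ and $\operatorname{Var}e^{-V}\le\mathbb E(1-e^{-V})^2\le\alpha$. Apply Cauchy–Schwarz to $\operatorname{Cov}(f,e^{-V})/\mathbb Ee^{-V}$. For the last claim, take $f=\theta\cdot x$ and $f=(\theta\cdot x)^2$, and use Theorem 2.3(c). □

## 3. The Conditioning of Log-Concave Quartic Densities

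**Theorem 3.1** (Reverse Cramér–Rao Inequality). *Let $s$ be a convex quartic with $Z(s)<\infty$, and let $\Sigma=\operatorname{Cov}(X)$.*

(i) *We have $\Sigma^{-1}\preceq J\preceq L^C\,\Sigma^{-1}$.*

(ii) *If $s$ is $3$-rounded, then its nonconstant coefficients are at most $p^C$ in absolute value, and*
$$\big\|\,\|\nabla^js(X)\|_{\rm op}\big\|_q\le(qL)^C\qquad(j=2,3,4;\ q\ge2).$$

Part (i) fails for general log-concave densities, as smooth approximations of a uniform density show. It also fails for nonconvex quartics, as $\lambda(x^2-1)^2$ shows for large $\lambda$.

Part (i) is affine invariant, and an affine change of bounded distortion affects only the constants in (ii). We may therefore assume that $s$ is isotropic. Write

$$H(x)=H_0+A(x)+\tfrac12T(x,x),\qquad A=\nabla^3s(0),\quad T=\nabla^4s .$$

Then $H_0\succeq0$ and $J=H_0+\frac12T(I)$. Convexity gives $T(x,x,y,y)\ge0$, and hence $T(M,M')\ge0$ for $M,M'\succeq0$.

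The form $T(u,u,u,u)$ is convex, so $\|u\|_T=T(u,u,u,u)^{1/4}$ is a seminorm. By polarization,

$$|T(u_1,u_2,u_3,u_4)|\lesssim\|u_1\|_T\|u_2\|_T\|u_3\|_T\|u_4\|_T. \tag{3.1}$$

The function $t\mapsto u^TH(x+tu)u$ is a nonnegative quadratic with leading coefficient $\|u\|_T^4/2$. Integrating it over $[0,1]$ gives

$$u\cdot\big(\nabla s(x+u)-\nabla s(x)\big)\ge\|u\|_T^4/24\qquad\text{for all }x,u. \tag{3.2}$$

Finally, every symmetric matrix is a combination of orthogonal projections with

$$M=\sum_ic_i\Pi_i,\qquad\sum_i|c_i|\sqrt{\operatorname{rank}\Pi_i}\lesssim\sqrt L\,|M|. \tag{3.3}$$

To see this, split $M$ into its positive and negative parts. For eigenvalues $\sigma_1\ge\sigma_2\ge\dots\ge0$, use $\sum_r(\sigma_r-\sigma_{r+1})\sqrt r\le\sum_r\sigma_r/\sqrt r$ and Cauchy–Schwarz.

We will bound, in this order,
$$\beta=\sup_{|M|=|M'|=1}|T(M,M')|,\qquad\kappa=\|T(I)\|_{\rm op},\qquad K=\|J\|_{\rm op}.$$

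### 3.1. The quartic term as a form on matrices

**Lemma 3.2.** $\beta\le L^C$.

*Proof.* Let $G$ be standard Gaussian. Let $\gamma_r^4$ be the maximum of $\mathbb E\|\Pi G\|_T^4=3T(\Pi,\Pi)$ over orthogonal projections of rank at most $r$, and fix a maximizer $\Pi$. By Jensen's inequality, a centered Gaussian vector $W$ whose covariance has rank at most $r$ and norm at most $\sigma^2$ satisfies $\mathbb E\|W\|_T^4\le\sigma^4\gamma_r^4$.

Let $X'_t$ solve (2.3) from the same $X_0$, driven by the reflected Brownian motion $(I-2\Pi)B_t$. Put $U_t=X_t-X_t'$. Itô's formula for $|U_t|^2$ and (3.2) give
$$\int_0^t\mathbb E\|U_u\|_T^4\,du\le96\,rt.$$
So for any $t_0>0$ there is $t\in[t_0,2t_0]$ with $\mathbb E\|U_t\|_T^4\le192\,r$.

Put $R_t=\mathbb EX_tX_0^T$, so that $\|R_t\|_{\rm op}\le e^{-t/\psi}$. Reversibility gives $\mathbb EX_t\nabla s(X_u)^T=-R'_{t-u}$ for $u\le t$. Since $\sqrt2B_t=X_t-X_0+\int_0^t\nabla s(X_u)\,du$, we obtain $\mathbb EX_tB_t^T=\sqrt2(I-R_t)$. The same identity for the reflected process shows that
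$$\mathbb EU_tB_t^T=2\sqrt2\,(I-R_t)\Pi .$$

Let $W=\Pi B_t/\sqrt t$, and let $W'$ be a copy of $W$ independent of everything else. Then
$$T(\Pi,\Pi)=\sqrt{t/8}\;\mathbb E\,T(W',W',W,U_t)+\mathbb E\,T(W',W',W,R_tW).$$
By (3.1) and Hölder's inequality,
$$\gamma_r^4\lesssim\gamma_r^3\big(\sqrt t\,r^{1/4}+e^{-t/\psi}\gamma_r\big).$$
Taking $t_0=C\psi$ absorbs the last term and yields $\gamma_r^4\lesssim\psi^2r$.

For projections of ranks $r$ and $r'$, (3.1) now gives $T(\Pi,\Pi')\lesssim\gamma_r^2\gamma_{r'}^2\lesssim\psi^2\sqrt{rr'}$. Only symmetric matrices matter in the definition of $\beta$, so (3.3) finishes the proof. □

### 3.2. The quartic term in a single direction

**Lemma 3.3.** $\|T\|_{\rm op}\lesssim L\sqrt{\kappa\beta}$.

*Proof.* Fix a unit vector $\theta$ with $T(\theta)\ne0$, and let $S=T(\theta)/|T(\theta)|$, a symmetric tensor of order three. Choose an orthonormal basis in which $\rho_{ii'}=\sum_{j,k}S_{ijk}S_{i'jk}$ is diagonal with decreasing entries. Since $\operatorname{tr}\rho=1$, we have $\rho_{ii}\le1/i$.

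For integers $a\ge0$, let $S^a$ be the restriction of $S$ to the indices
$$2^a\le i<2^{a+1},\qquad j,k<2^{a+1}.$$
Every triple can be permuted to put its largest index first, so $\sum_a|S^a|^2\ge\frac13$. Fix $a$ with $|S^a|^2\gtrsim1/L$. Note that $T(\theta,S^a)=|T(\theta)|\,|S^a|^2$.

Let $\Pi$ project onto the coordinates below $2^{a+1}$. Take $x\sim N(0,\Pi)$ and $w_i=\sum_{j,k}S^a_{ijk}(x_jx_k-\delta_{jk})$. Then $\mathbb Ew_ix_jx_k=2S^a_{ijk}$. The form $T(\cdot,\cdot,x,x)$ is positive semidefinite and $T(\theta,\theta,\Pi)\le\kappa$, so
$$2T(\theta,S^a)=\mathbb E\,T(\theta,w,x,x)\le\big(\kappa\;\mathbb E\,T(w,w,x,x)\big)^{1/2}.$$

Define $\rho^a$ from $S^a$ as $\rho$ was defined from $S$. By Wick's formula and the symmetry of $T$,
$$\mathbb E\,T(w,w,x,x)=2T(\rho^a,\Pi)+8\sum_kT(S^a_{\cdot\cdot k},S^a_{\cdot\cdot k})\le2\beta\,|\rho^a|\,|\Pi|+8\beta .$$
The matrix $\rho^a$ is dominated by the corresponding diagonal block of $\rho$. Hence $|\rho^a|\le2^{-a/2}$, while $|\Pi|\le2^{(a+1)/2}$. The right side is therefore at most $11\beta$. □

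### 3.3. The mean of the quartic term

**Lemma 3.4.** $\kappa\le L^C$, *and hence* $\|T\|_{\rm op}\le L^C$.

*Proof.* Let $X'$ be an independent copy of $X$, and put $U=(X-X')/2$. Given $(X+X')/2=m$, the vector $U$ has the even potential $s(m+u)+s(m-u)$. The Hessian of this potential is $2H(m)+T(u,u)\succeq T(u,u)$.

Take a unit vector $v$ with $T(I)v=\kappa v$, and let $f(u)=T(u,u,u,v)/3$. Then $\nabla f(u)=T(u,u)v$. Since $f$ is odd, its conditional mean is zero. Applying Theorem 2.3(b) conditionally gives
$$\mathbb Ef(U)^2\le\mathbb E\,T(U,U,v,v)=\kappa/2 .$$

Unconditionally, $U$ is centered and log-concave with covariance $I/2$. We have $\mathbb E\nabla f(U)=\kappa v/2$ and $\|\nabla^2f(U)\|_2=\sqrt2\,|T(v)|$. By (2.2) and Lemma 3.3,
$$\kappa\lesssim\sqrt\kappa+\psi L\sqrt{\kappa\beta}.$$
The claim follows from Lemma 3.2. □

### 3.4. Proof of Theorem 3.1

**The cubic term.** For a unit vector $\theta$ and a projection $\Pi$ of rank $r$, the quadratic
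$$t\mapsto\operatorname{tr}\big(H(t\theta)\Pi\big)=\operatorname{tr}(H_0\Pi)+tA(\theta,\Pi)+\tfrac12t^2\,T(\theta,\theta,\Pi)$$
is nonnegative. Since $H_0\preceq J$, its discriminant gives $A(\theta,\Pi)^2\le2K\kappa r$. By (3.3),
$$\|A\|_{\rm op}\lesssim\sqrt{LK\kappa}\le L^C\sqrt K.$$

**The Fisher information.** Take a unit vector $v$ with $Jv=Kv$, and let $f=v\cdot\nabla s$. By (2.1), we have $K\ge1$, $\operatorname{Var}f=K$ and $\mathbb E\nabla f=Kv$. Also $\nabla^2f(x)=A(v)+T(x,v)$. So (2.2) gives
$$K\le\sqrt K+\psi\big(\|A\|_{\rm op}+\|T\|_{\rm op}\big)\le L^C\sqrt K .$$
This proves (i). It also bounds $H_0$ and $A$. The identity $\mathbb E\nabla s(X)=0$ then gives $|\nabla s(0)|\le p^C$, which proves the claim about coefficients.

**Derivatives at a random point.** Regard $\nabla^3s(x)=A+T(x)$ as a $p\times p^2$ matrix, and apply Theorem 2.3(d) to its symmetric dilation. The matrix $\Gamma$ is block diagonal, with blocks of norms $\|T\|_{\rm op}^2$ and $\beta^2$. This gives (ii) for $j=3$. Now apply Theorem 2.3(d) to $F=H$, for which $\|\Gamma(x)\|_{\rm op}=\|\nabla^3s(x)\|_{\rm op}^2$. This gives $j=2$. The case $j=4$ is Lemma 3.4. □

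## 4. Langevin Dynamics with Bounded Independence

Put $s_\eta(x)=s(x)+\eta|x|^2/2$. Given vectors $\xi_0,\dots,\xi_{N-1}\in\mathbb R^p$, the implicit Langevin chain is

$$Y_0=0,\qquad Y_{l+1}+h\nabla s_\eta(Y_{l+1})=Y_l+\sqrt{2h}\,\xi_l. \tag{4.1}$$

Each step is a strongly convex minimization.

**Theorem 4.1.** *For $0<\varepsilon<\frac12$ there are parameters $\eta,h,N,k$, depending only on $p$ and $\varepsilon$, with*
$$\eta^{-1},\ h^{-1},\ N\le(p/\varepsilon)^C,\qquad k\le\log^C(p/\varepsilon),$$
*such that the following holds. If $s$ is a $2$-rounded convex quartic and the $Np$ coordinates of $\xi$ are $k$-wise independent standard Gaussians, then*
$$|\mathbb EY_N^\alpha-\mathbb EX^\alpha|\le\varepsilon\qquad\text{for every multi-index }\alpha\text{ of degree at most }4.$$

The usual way to exploit bounded independence is to sandwich a function between two polynomials (see e.g. Bazzi 2009). We will use the stability of (4.1) in its place.

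Fix $h\in(0,1]$ and consider the diffusion (2.3). Decompose $B$ into its normalized increments $\xi_l=(B_{(l+1)h}-B_{lh})/\sqrt h$ and the Brownian bridges $\omega$ between the grid times. Then $X_0$, $\xi$ and $\omega$ are independent.

**Proposition 4.2.** *Let $s$ be $3$-rounded and $0<\delta<\frac12$. For every $l$ there is a vector polynomial $P_l$ in $\xi_0,\dots,\xi_{l-1}$, with coefficients depending on $(X_0,\omega)$, such that*
$$\deg P_l\le\log^C(p/\delta),\qquad\|X_{lh}-P_l\|_{12}\le\delta.$$

The degree does not depend on $h$ or $l$. We prove the proposition through three lemmas. In the first two, $s$ is $3$-rounded.

### 4.1. Forgetting the starting point

Define $\Phi(t,u)$ by $\partial_t\Phi=-H(X_t)\Phi$ and $\Phi(u,u)=I$. This is the derivative of $X_t$ with respect to $X_u$. By convexity, $\|\Phi(t,u)\|_{\rm op}\le1$.

**Lemma 4.3.** *For $0<\delta<\frac12$ and $t\ge\log^C(p/\delta)$, we have $\mathbb E|\Phi(t,0)|^2\le\delta$.*

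*Proof.* Fix a unit vector $v_0$. Put $v_t=\Phi(t,0)v_0$, $e(t)=\mathbb E|v_t|^2$ and $\gamma=\delta/(12p)$. The function $e$ is nonincreasing. By the spectral gap and Theorem 3.1, there is $1\le\tau\le\log^C(p/\delta)$ such that
$$\mathbb E\big\|\mathbb E[H(X_{u+t})\mid X_u]-J\big\|_{\rm op}\le\gamma\qquad(t\ge\tau).$$

Fix $u$ and set
$$D=\int_u^{u+2\tau}v_t^TH(X_t)v_t\,dt=\frac{|v_u|^2-|v_{u+2\tau}|^2}2,\qquad S=\int_u^{u+2\tau}\|H(X_t)\|_{\rm op}\,dt .$$
Since $|Hv|^2\le\|H\|_{\rm op}\,v^THv$, we have $|v_t-v_u|^2\le SD$ on this interval. Hence
$$\int_{u+\tau}^{u+2\tau}v_u^TH(X_t)v_u\,dt\le2D+2S^2D .$$

By the Markov property and $J\succeq I/3$, the left side has expectation at least $\tau(e(u)/3-\gamma)$. Theorem 3.1(ii) with $q=C\log(p/\delta)$ gives $S_0\le\log^C(p/\delta)$ with $\mathbb ES^2\mathbf 1_{S>S_0}\le\gamma$. Since $2D\le1$, it follows that whenever $e(u)\ge12\gamma$,
$$e(u)/6\le(1+S_0^2)\big(e(u)-e(u+2\tau)\big).$$
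Thus $e$ falls below $12\gamma$ within time $\log^C(p/\delta)$. Sum over an orthonormal basis of vectors $v_0$. □

### 4.2. Derivatives with respect to the noise

By convexity, the integral form of (2.3) has a global solution for every starting point and every continuous driving path. For $t=lh$ we may therefore write $X_t=\Psi(X_0,\xi,\omega)$, with $\Psi$ smooth in its first two arguments.

**Lemma 4.4.** *For every coordinate $i$ and every $m\ge1$,*
$$\mathbb E|\nabla_\xi^m\Psi_i|^2\le\big(m(t+2)L\big)^{Cm}.$$

*Proof.* Regard $\nabla_\xi^mX_u$ as a linear map $(\mathbb R^{lp})^{\otimes m}\to\mathbb R^p$, and let $a_m$ be the supremum of its operator norm over $u\le t$. Then $|\nabla_\xi^m\Psi_i|\le a_m$.

Changing $\xi$ in the direction $\zeta$ adds the force $\sqrt{2/h}\,\zeta_j$ on the $j$th time interval. Since $\Phi$ is a contraction, Cauchy–Schwarz gives $a_1\le\sqrt{2t}$. For $m\ge2$,
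$$\frac d{du}\nabla_\xi^mX_u=-H(X_u)\nabla_\xi^mX_u-\sum_\pi\nabla^{|\pi|+1}s(X_u)\Big(\bigotimes_{E\in\pi}\nabla_\xi^{|E|}X_u\Big),$$
where $\pi$ runs over partitions of $\{1,\dots,m\}$ into two or three blocks. Operator norms multiply under tensor products, so variation of constants gives
$$a_m\le S\sum_\pi\prod_{E\in\pi}a_{|E|},\qquad S=1+\int_0^t\big(\|\nabla^3s(X_u)\|_{\rm op}+\|\nabla^4s\|_{\rm op}\big)\,du .$$

Unfolding this recursion produces a sum over rooted trees with $m$ labelled leaves and at most $m-1$ internal vertices. There are at most $(2m)^{2m}$ such trees. Hence $a_m\le(2m)^{2m}S^m(2t)^{m/2}$. Stationarity and Theorem 3.1(ii) give $\|S\|_{2m}\le(t+2)(mL)^C$. □

### 4.3. Polynomial approximation

We need approximation in $L^{12}$, where truncating the Hermite series is not enough. The complex-analytic step below follows an idea of Mendel and Naor (2014).

**Lemma 4.5.** *Let $\xi$ be a standard Gaussian vector independent of a random parameter $\omega$. Suppose that $f(\xi,\omega)$ satisfies $\|f\|_{24}\le a$ and $\mathbb E|\nabla^m_\xi f|^2\le a^2\Lambda^m$, where $\Lambda\ge m\ge1$. Then there is a polynomial $P$ in $\xi$, with coefficients depending on $\omega$, such that*
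$$\deg P\lesssim m\Lambda^{12},\qquad\|f-P\|_{12}\lesssim ae^{-m}.$$

*Proof.* Let $Q_t$ be the Ornstein–Uhlenbeck semigroup in $\xi$. It multiplies the $j$th Hermite component $f_j$ by $e^{-tj}$. Write
$$f=(I-Q_t)^mf+Q_t\tilde f,\qquad\tilde f=\sum_{i<m}(I-Q_t)^if,\qquad\|\tilde f\|_{12}\le2^ma .$$

**The first term.** We have $(1-e^{-x})^2\le x$ and $j^m\le(2m)^m+2^mj(j-1)\cdots(j-m+1)$. Therefore
$$\|(I-Q_t)^mf\|_2^2\le t^m\sum_jj^m\|f_j\|_2^2\le(4t\Lambda)^ma^2 .$$
The $L^{24}$ norm of this term is at most $2^ma$. By Hölder's inequality, its $L^{12}$ norm is at most $2^m(4t\Lambda)^{m/22}a$. For $t=c/\Lambda$ this is at most $ae^{-m}$.

**The second term.** By duality, the $L^{12}$ distance from $Q_t\tilde f$ to the polynomials of degree at most $k$ is the supremum of $|F(t)|$ over functions
$$F(w)=\mathbb E\,\varphi\,Q_w\tilde f,$$
where $\|\varphi\|_{12/11}=1$ and $\varphi$ is orthogonal to those polynomials for almost every $\omega$.

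A symmetric Markov semigroup extends to a bounded analytic semigroup on $L^{12}$ in the sector $|\arg w|<\pi/12$ (Stein 1970, Chapter III). So $|F(w)|\lesssim2^ma$ for $|\arg w|\le\pi/24$.

By hypercontractivity, $Q_{w_0}$ maps $L^{12/11}$ to $L^2$ with norm one when $e^{2w_0}=11$. Apply this to $\varphi$ for fixed $\omega$, use the orthogonality, and then apply Hölder's inequality in $\omega$. This gives $|F(w)|\le e^{-k}2^ma$ for real $w\ge w_1:=w_0+1$.

Now consider $z\mapsto F\big(w_1(\sin z)^{1/12}\big)$ on the strip $0\le\operatorname{Re}z\le\pi/2$. The argument of $F$ stays in the sector $|\arg w|\le\pi/24$. On the right edge of the strip it is real and at least $w_1$. The three lines theorem yields
$$|F(t)|\lesssim2^ma\exp(-ckt^{12}).$$
Take $k=\lceil Cm\Lambda^{12}\rceil$. □

*Proof of Proposition 4.2.* Put $\delta'=(\delta/p)^C$. Choose a multiple $t_*\le\log^C(p/\delta)$ of $h$ for which Lemma 4.3 gives $\mathbb E|\Phi(t_*,0)|^2\le\delta'$.

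If $lh\le t_*$, put $f=X_{lh}$. Otherwise $X_{lh}=\Psi(X_{lh-t_*},\xi',\omega')$, where $(\xi',\omega')$ is the noise in the last $t_*$ units of time. This noise is independent of $X_{lh-t_*}\sim\mu_s$. In this case put
$$f=\int\Psi(x,\xi',\omega')\,d\mu_s(x).$$
Theorem 2.3(a) gives $\|X_{lh}-f\|_2^2\le\psi\delta'$. Both vectors have $L^{24}$ norm $O(\sqrt p)$, so Hölder's inequality gives $\|X_{lh}-f\|_{12}\le\delta/2$.

In either case, Jensen's inequality shows that $f$ satisfies the bounds of Lemma 4.4 with $t=t_*$. Apply Lemma 4.5 to each coordinate, with parameter $(X_0,\omega)$ and $m=\lceil C\log(p/\delta)\rceil$. □

### 4.4. Proof of Theorem 4.1

Take $\eta=(\varepsilon/p)^C$. By Lemma 2.4, $s_\eta$ is $3$-rounded, and its moments of degree at most four are within $\varepsilon/2$ of those of $s$. Let $X_t$ be the diffusion for $s_\eta$. Apply Proposition 4.2 with $\delta=h^{3/2}$, taking $P_0=X_0$, and let $k_0$ be the resulting degree bound.

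**The residual.** Define
$$E_l=P_{l+1}+h\nabla s_\eta(P_{l+1})-P_l-\sqrt{2h}\,\xi_l .$$
With $X_{lh}$ and $X_{(l+1)h}$ in place of $P_l$ and $P_{l+1}$, this expression equals
$$\int_{lh}^{(l+1)h}\big(\nabla s_\eta(X_{(l+1)h})-\nabla s_\eta(X_t)\big)\,dt .$$
Theorem 3.1(ii) gives $|\nabla s_\eta(x)-\nabla s_\eta(y)|\le p^C(1+|x|^2+|y|^2)|x-y|$. Also $\|X_t-X_u\|_{12}\le p^C\sqrt h$ for $|t-u|\le h$. Hölder's inequality therefore yields

$$\|E_l\|_4\le p^Ch^{3/2}. \tag{4.2}$$

**Changing the noise.** Put $k=12k_0$. Replace $\xi$ by $k$-wise independent standard Gaussians, independent of $(X_0,\omega)$. For fixed $(X_0,\omega)$, each of $|E_l|^4$, $|P_N|^4$ and $P_N^\alpha$ is a polynomial of degree at most $k$ in $\xi$. Their expectations do not change. In particular, (4.2) still holds.

**Stability.** The map $(I+h\nabla s_\eta)^{-1}$ is Lipschitz with constant $(1+h\eta)^{-1}$. Hence, for every value of the noise,
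$$|Y_{l+1}-P_{l+1}|\le\frac{|Y_l-P_l|+|E_l|}{1+h\eta}.$$
Iterating and using (4.2),
$$\|Y_N-P_N\|_4\le p^C\Big((1+h\eta)^{-N}+\sqrt h/\eta\Big).$$
Choose $h^{-1}$, and then $N$, to be sufficiently large fixed powers of $p/\varepsilon$. Then both $|\mathbb EY_N^\alpha-\mathbb EP_N^\alpha|$ and $|\mathbb EP_N^\alpha-\mathbb EX_{Nh}^\alpha|$ are at most $\varepsilon/4$. □

**Corollary 4.6.** *For a $2$-rounded rational convex quartic of bit length $b$, all moments of degree at most four can be computed to within $\varepsilon\in(0,\frac12)$ in deterministic time $b^C\exp(\log^C(p/\varepsilon))$.*

*Proof.* Let $r=\lceil C\log(p/\varepsilon)\rceil$. Evaluate a uniformly random polynomial of degree less than $k$ over $\mathbb F_{2^r}$ at $Np$ distinct points. The values are uniform and $k$-wise independent (Joffe 1974). Let each value select one of $2^r$ intervals of equal Gaussian measure. Sampling independently within the selected intervals would produce $k$-wise independent standard Gaussians.

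We use the medians of the intervals instead. This changes each coordinate by $O(2^{-cr})$ in $L^4$, since outside tails of measure $O(2^{-r/2})$ the intervals have length $O(2^{-r/2})$. The steps of (4.1) are nonexpansive, so these errors, and the errors from solving each step to finite precision, only add up. Run the chain for all $2^{rk}$ polynomials and average the results. □

## 5. Algorithm Properties and Convergence

Polynomials are given by listing all their coefficients, so the input length $b$ is at least $p$. We write $\mathrm{poly}$ for a fixed polynomial in $b$ and $\log(1/\varepsilon)$.

### 5.1. Integration

**Theorem 5.1.** *There is a deterministic algorithm with the following property. Given $0<\varepsilon<\frac12$ and a rational convex quartic $s$ of bit length $b$ with $Z(s)<\infty$, it runs in time $\exp(\log^C(b/\varepsilon))$ and returns*

(i) *the value $\log Z(s)$ to within $\varepsilon$;*

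(ii) *a rational linear functional $\widehat{\mathbb E}$ with $|\widehat{\mathbb E}f-\mathbb Ef(X)|\le\varepsilon\operatorname{sd}f(X)$ for every quartic $f$.*

Convexity is a promise, and no certificate of it is needed. The proof combines Corollary 4.6 with the familiar scheme of annealing and repeated rounding (Lovász and Vempala 2006).

*Proof.* **An a priori bound.** If $u\neq0$ and $u^T(H_0+\frac12T(I))u=0$, then the nonnegative polynomial $u^TH(x)u$ has Gaussian mean zero. Thus $s$ is affine on every line parallel to $u$, contradicting $Z(s)<\infty$. The rational matrix $H_0+\frac12T(I)$ is therefore positive definite, with least eigenvalue at least $2^{-\mathrm{poly}}$.

Inequality (3.1) did not use isotropy, and it gives $T(u,u,I)\le2^{\mathrm{poly}}\|u\|_T^2$. All norms on univariate quadratics are equivalent, so for $|x|\ge1$,
$$s(x)-s(0)-\nabla s(0)\cdot x=\int_0^1(1-t)\,x^TH(tx)x\,dt\gtrsim x^TH_0x+\|x\|_T^4\ge2^{-\mathrm{poly}}|x|^2 .$$
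(See Slot, Steurer and Wiedmer (2025) for growth bounds in every degree.)

Convexity and (2.1) give $\mathbb Es(X)\le s(y)+p$ for all $y$. Taking $y=0$, we conclude that $\mathbb E|X|^2\le R$ for an explicit $R=2^{\mathrm{poly}}$.

**Centering.** We have $s(\mathbb EX)\le\inf s+p$. Minimizing $s$ over the ball of radius $\sqrt R$ by the ellipsoid method therefore gives a point $x_0$ with $s(x_0)\le\inf s+p+1$. Move $x_0$ to the origin, and enlarge $R$ so that it bounds the coefficients of $s$ as well as $\mathbb E|X|^2$.

Now $x\cdot\nabla s(x)\ge s(x)-s(0)\ge-p-1$. Applying (2.1) to $s_\lambda=s+\lambda|x|^2/2$ gives

$$w(\lambda):=\tfrac\lambda2\,\mathbb E_{s_\lambda}|X|^2\le p+1\qquad(\lambda>0). \tag{5.1}$$

**Annealing.** Let $\lambda_0=(pR/\varepsilon)^C$ and $\lambda_i=(1-\rho)^i\lambda_0$, where $\rho=(\varepsilon/b)^C$. Stop at the first index $m$ with $\lambda_m\le c\varepsilon/R$. Then $\rho m\le\mathrm{poly}$.

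Compare $s_{\lambda_0}$ with the quadratic $s(0)+\nabla s(0)\cdot x+\lambda_0|x|^2/2$. Their difference is nonnegative, and it has mean at most $c\varepsilon$ under the Gaussian defined by that quadratic. Lemma 2.4 thus gives $\log Z(s_{\lambda_0})$ to within $\varepsilon/4$. It also gives coordinates in which $s_{\lambda_0}$ is $2$-rounded.

Suppose we have coordinates in which $s_{\lambda_i}$ is $2$-rounded. Corollary 4.6 computes its first two moments to accuracy $(\varepsilon/b)^C$. These determine $w(\lambda_i)$ to within $p^C(\varepsilon/b)^C$, and they provide new coordinates in which $s_{\lambda_i}$ is $1.1$-rounded.

Apply Lemma 2.4 with $\mu=\mu_{s_{\lambda_{i+1}}}$ and $V=\rho\lambda_i|x|^2/2$. By (5.1), $\mathbb E_\mu V\lesssim\rho p$. Hence $s_{\lambda_{i+1}}$ is $2$-rounded in the new coordinates, and we can continue. Each update needs only $O(\log p)$ bits per entry, so all bit lengths remain polynomial in $b/\varepsilon$.

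**The normalizing constant.** The function $\lambda\mapsto\log Z(s_\lambda)$ is convex, with derivative $-w(\lambda)/\lambda$. Therefore
$$\rho\,w(\lambda_i)\le\log Z(s_{\lambda_{i+1}})-\log Z(s_{\lambda_i})\le\frac\rho{1-\rho}\,w(\lambda_{i+1}).$$
By (5.1), the sums of the upper and lower bounds differ by at most $\rho(p+1)(1+2\rho m)\le\varepsilon/4$. Lemma 2.4 also gives $|\log Z(s)-\log Z(s_{\lambda_m})|\le\varepsilon/4$. This proves (i).

**The moments.** By Lemma 2.4, $s$ itself is $2$-rounded in the final coordinates. In these coordinates, let $[f]$ be the sum of the absolute values of the nonconstant coefficients of a quartic $f$. We claim that $[f]\le p^C\operatorname{sd}f(X)$.

By induction on the degree, the nonconstant coefficients of $\partial_if$ are at most $p^C\|\partial_if(X)\|_2$. Taking the mean of $\partial_if(X)$ gives the same bound for its constant coefficient. The coefficient bound in Theorem 3.1(ii) then gives
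$$[f]^2\le p^C\,\mathbb E|\nabla f|^2=-p^C\operatorname{Cov}(f,\mathcal Lf)\le p^{C'}\,[f]\operatorname{sd}f .$$
This proves the claim. Part (ii) follows from Corollary 4.6 with accuracy $\varepsilon p^{-C}$, on setting $\widehat{\mathbb E}1=1$. □

**Corollary 5.2.** *Let $f$ be a rational, convex, positive definite quartic form of bit length $b$. The volume of $\{f\le1\}$ can be computed to relative error $\varepsilon\in(0,\frac12)$ in deterministic time $\exp(\log^C(b/\varepsilon))$.*

*Proof.* By homogeneity, $Z(f)=\Gamma(1+p/4)\operatorname{vol}\{f\le1\}$. □

### 5.2. The log sos-concave maximum likelihood problem

**Theorem 5.3.** *Let $x_1,\dots,x_n\in\mathbb Q^p$ have total bit length $b$ and lie in no affine hyperplane. Let $0<\varepsilon<\frac12$. In deterministic time $\exp(\log^C(b/\varepsilon))$ one can compute a rational sos-convex quartic $\hat s$, together with its certificate $Q$, such that*
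$$g(\hat s)\le\inf\{g(s):s\text{ is an sos-convex quartic}\}+\varepsilon .$$

We use the ellipsoid method, as Singh and Vishnoi (2014) did for discrete maximum entropy problems. The main point is that gradients of inverse polynomial accuracy give valid cuts.

*Proof.* Constants do not affect $g$, so we assume $s(0)=0$. Write $g^*$ for the infimum.

**Bounding the optimum.** Let $s^\circ=(1+|x|^2)^2-1$. It has a certificate $Q^\circ\succeq4I$, and $g(s^\circ)\le G:=2^{\mathrm{poly}}$.

Let $s$ be convex with $g(s)\le G$. Put $\phi=-s-\log Z(s)$, $M=\max\phi$ and $m=\min_i\phi(x_i)$. Then $m\ge-nG-n\max(M,0)$.

The data contain the vertices of a simplex $\Delta$ of volume at least $2^{-\mathrm{poly}}$. By concavity, $\phi\ge m$ on $\Delta$. Shrinking $\Delta$ toward a maximizer of $\phi$ by the factor $1/(1+M-m)$ gives a set on which $\phi\ge M-1$. Hence
$$e^{M-1}\operatorname{vol}\Delta\le(1+M-m)^p .$$
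This forces $M\le\mathrm{poly}$. So $g^*\ge-\mathrm{poly}$, and $|\phi|\le2^{\mathrm{poly}}$ on $\Delta$. By interpolation, the coefficients of $s$ are at most $2^{\mathrm{poly}}$ in absolute value. The same holds for any certificate $Q$, since $Q\succeq0$ and its diagonal entries are coefficients of $y^TH(x)y$.

**The feasible set.** Parametrize $s$ by $\theta=(\nabla s(0),Q)$. Here $Q$ ranges over the rational linear space of symmetric matrices that represent Hessians as in Definition 2.1.

Let $\mathcal B$ be the unit ball about $(0,Q^\circ)$. On $\mathcal B$ we have $Q\succeq3I$ and $g\le2^{\mathrm{poly}}$. Take a feasible $\theta^*$ with $g(\theta^*)\le\min(G,\,g^*+\varepsilon/8)$.

The function $g$ is convex. So for $\sigma=2^{-\mathrm{poly}}$, the ball $\mathcal B^*=(1-\sigma)\theta^*+\sigma\mathcal B$ consists of points with $g\le g^*+\varepsilon/4$. It lies in
$$\mathcal K=\{\theta:\ Q\succeq\sigma I,\ |\theta|\le2^{\mathrm{poly}}\}.$$
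Every point of $\mathcal K$ defines a potential, and $\mathcal K$ has a polynomial time separation oracle.

**Approximate cuts.** Let $s,s'$ be potentials. Put $f=s'-s$ and $\bar f=\frac1n\sum_if(x_i)$. With expectations taken under $\mu_s$,
$$g(s')-g(s)=\bar f-\mathbb Ef+D,\qquad D=\log\mathbb Ee^{-(f-\mathbb Ef)}\ge0 .$$
By Theorem 2.3(c) and the Paley–Zygmund inequality, $f-\mathbb Ef\le-c\operatorname{sd}f$ with probability at least $c$. Hence $\operatorname{sd}f\lesssim1+D$.

Compute $\widehat{\mathbb E}$ for $s$ by Theorem 5.1, with accuracy a small multiple of $\varepsilon$. Then $|\widehat{\mathbb E}f-\mathbb Ef|\le\frac\varepsilon4(1+D)$, and so

$$g(s')\ge g(s)+(\bar f-\widehat{\mathbb E}f)-\varepsilon/4\qquad\text{for every potential }s'. \tag{5.2}$$

**The ellipsoid method.** Run the central cut method with the usual rounding (Grötschel, Lovász and Schrijver 1988), starting from a ball containing $\mathcal K$. At a center outside $\mathcal K$, use the separation oracle. At a center $s$ in $\mathcal K$, record $g(s)$ to within $\varepsilon/4$ and keep the halfspace $\{s':\bar f-\widehat{\mathbb E}f\le0\}$. If this functional vanishes identically, (5.2) shows that we may return $s$.

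After $\mathrm{poly}$ steps the ellipsoid has smaller volume than $\mathcal B^*$, so some $s'\in\mathcal B^*$ has been cut off. This can happen only at a center $s\in\mathcal K$. For that center, (5.2) gives
$$g(s)\le g(s')+\varepsilon/4\le g^*+\varepsilon/2.$$
Return the center with the smallest recorded value. □

## 6. Conclusion

In degree four, the sampling step in log sos-concave maximum likelihood can be removed at quasi-polynomial cost. The reason is that every log-concave quartic density is well conditioned once it is put in isotropic position.

The exponent in our running time is large, and we make no claim of practicality. We have also not proved the result in higher degree. The obstacle is Theorem 3.1, whose proof uses that the Hessian is quadratic, most visibly in Lemma 3.4. Whether that theorem holds in every fixed degree, and whether polynomial time is possible in degree four, remain open.
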